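# Shared Nyström Centers Allow Polynomially More Partitions: Exact Rates for the Gaussian Kernel on the Hypercube

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Liu and Wang (2023) proposed `DNyström`, which averages local kernel ridge estimators built on one shared set of Nyström centers. In their experiments it tolerates more partitions than distributed kernel ridge regression (DKRR) and than the variant with local centers (DC-NY). Their theory gives only upper bounds and cannot separate the three methods. We prove a polynomial separation for the Gaussian kernel of bandwidth of order $\sqrt d$, with uniform inputs on $\{-1,1\}^d$, uniformly sampled centers and regularity $r\in(0,1]$. The sample size $N$, the local sample size and the number of centers grow as powers of $d$, the last two with non-integer exponents, and the centers are polynomially fewer than $N$. We determine the worst-case expected excess risk of optimally regularized `DNyström` and DKRR up to constants, and we prove a lower bound for DC-NY. For example, if $r=1/2$ and $N\asymp d^3$, then `DNyström` attains the minimax rate with $d^{2-\varepsilon}$ partitions for every small $\varepsilon>0$, while DKRR and DC-NY allow at most order $d^{3/2}$.

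## 1. Introduction

Kernel ridge regression (KRR) is often scaled up by splitting $N$ examples into $m$ blocks and averaging the local estimators (Zhang et al., 2015). Each local problem can be reduced further to $M$ Nyström centers. DC-NY draws these centers from the local block (Yin et al., 2020). `DNyström` draws them once from the whole sample and gives them to every client (Li et al., 2023).

Li et al. give sufficient conditions on $m$ and $M$ for the optimal rate. They also report that `DNyström` is more accurate than DC-NY and DKRR when $m$ is large. The second observation is surprising, because `DNyström` coincides with DKRR when all $N$ inputs are centers. It suggests that discarding centers can repair the damage done by partitioning. Three questions follow: 1) Can shared centers improve the rate, or only the constant? 2) How far can the conditions on $m$ and $M$ be relaxed? 3) Can there be too many centers? We answer them for the Gaussian kernel on the high-dimensional hypercube.

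### 1.1 Contributions

All results concern the model of Section 2 under Assumptions 1 and 2.

**1) Exact rates.** Theorem 4 gives matching upper and lower bounds for optimally regularized `DNyström` and DKRR. They have no logarithmic factors and cover both the attainable and the non-attainable case.

**2) A lower bound for local centers.** Theorem 6 applies to DC-NY with any number of centers, any label-independent sampling rule and any positive ridge.

**3) The number of partitions.** Corollary 7 gives necessary and sufficient conditions on the exponent of $m$ for `DNyström` and DKRR to attain the minimax rate. The gain from shared centers is a power of $d$, and it disappears when there are too many centers.

**4) Proof techniques.** The high-degree part of the kernel acts on each client as an extra ridge, which averaging cannot remove. We compute the order of this ridge after projection onto the shared centers (Lemmas 11 and 15). A functional common to all clients converts it into a lower bound on the bias (Lemma 14).

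### 1.2 Related Work

**1) Distributed learning.** Shang and Cheng (2017) and Liu et al. (2018) show that certain limits on the number of machines for DKRR are sharp up to logarithms in fixed dimension. For linear ridge regression in proportional dimension, Dobriban and Sheng (2020) counter the shrinkage of local estimators by reweighting them. These works do not treat Nyström centers.

**2) Nyström approximation.** Rudi et al. (2015) show that subsampling acts as regularization. Amini (2021) shows that spectral truncation can improve on KRR. Both concern a single machine.

**3) Kernels in high dimension.** The implicit ridge goes back to El Karoui (2010), Liang and Rakhlin (2020) and Ghorbani et al. (2021). Mei et al. (2022) analyze KRR and random features under polynomial scaling, up to errors of order $o(1)$ times the null risk. The differences studied here are smaller than that. The closest rate result is due to Zhang et al. (2024), who find the minimax rate and the exact rate of single-machine KRR on the sphere.

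## 2. Distributed Nyström Approximation on the Hypercube

### 2.1 The Kernel

Let $\rho_X$ be uniform on $\{-1,1\}^d$, fix $\omega>0$, and write $\chi_S(x)=\prod_{i\in S}x_i$. With $\theta=\tanh(\omega/d)$,

$$K(x,z)=e^{-\omega\|x-z\|^2/(2d)}=\prod_{i=1}^d\frac{1+\theta x_iz_i}{1+\theta}=\sum_{S\subseteq[d]}\sigma_{|S|}\chi_S(x)\chi_S(z),\qquad \sigma_i=\frac{\theta^i}{(1+\theta)^d}.$$

Thus $\sigma_i\le(\omega/d)^i$ for all $i$, and $\sigma_i\asymp d^{-i}$ for each fixed $i$. The integral operator satisfies $L\chi_S=\sigma_{|S|}\chi_S$. For $h=\sum_Sh_S\chi_S$, the $L^2$ norm and the norm of the RKHS $\mathcal H$ are

$$\|h\|_\rho^2=\sum_Sh_S^2,\qquad \|h\|_K^2=\sum_Sh_S^2/\sigma_{|S|}.$$

### 2.2 The Estimators

An i.i.d. sample $D$ of size $N=mn$ is split into blocks $D_j=(X_j,\boldsymbol y_j)$ of size $n$. The centers $Z$ are the inputs at $M$ indices drawn uniformly without replacement. With $\mathcal H_M=\operatorname{span}\{K_z:z\in Z\}$, `DNyström` is

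$$\bar f=\frac1m\sum_{j=1}^m\widehat f_j,\qquad \widehat f_j=\arg\min_{h\in\mathcal H_M}\ \frac1n\sum_{(x,y)\in D_j}(h(x)-y)^2+\lambda\|h\|_K^2 .$$

DKRR uses $\mathcal H$ in place of $\mathcal H_M$. We denote this case by $M=\infty$.

## 3. Main Results

**Assumption 1 (Regularity).** *Fix $r\in(0,1]$. The distribution $\rho$ has uniform inputs, $\operatorname{Var}(y\mid x)\le1$, and regression function $f_\rho=L^rg$ with $\|g\|_\rho\le1$.*

**Assumption 2 (Scaling).** *As $d\to\infty$, $N\asymp d^t$ and $n\asymp d^a$, where $0<a\le t$ and $a\notin\mathbb Z$. For `DNyström`, $M\asymp d^b$, where $0<b<t$ and $b\notin\mathbb Z$.*

Put $\ell=\lfloor a\rfloor$, $k=\lfloor b\rfloor$ and $M_i=\min\{M,d^{i+1}\}$. For DKRR, $b=k=\infty$. Define the integer $q\ge0$ and the numbers $s,\beta$ by

$$t=(2r+1)q+s,\qquad 0<s\le2r+1,\qquad \beta=\min\{s,2r\}.$$

Let $\mathcal R_\lambda=\sup_\rho\mathbb E\|\bar f-f_\rho\|_\rho^2$, where $\rho$ ranges over Assumption 1. Implicit constants depend only on $r,\omega,t,a,b$ and the constants in Assumption 2.

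### 3.1 Existing Results

The effective dimension at $\lambda=\sigma_1$ is at least $d/2\asymp1/\lambda$. Hence the capacity and compatibility assumptions of Li et al. hold uniformly in $d$ only with $\gamma=\alpha=1$. For bounded outputs, their Corollary 12 then states the rate $N^{-2r/(2r+1)}$ under the conditions

$$n\gtrsim N^{1/(2r+1)},\qquad M\gtrsim N^{1/(2r+1)}.\tag{1}$$

Our benchmark is the hypercube analogue of the minimax rate of Zhang et al. (2024).

**Proposition 3.** *The minimax excess risk under Assumption 1 is of order*

$$E_*=\frac{d^q}{N}+d^{-2r(q+1)}\asymp d^{-2rq-\beta}.$$

### 3.2 Exact Convergence Rates for `DNyström` and DKRR

**Theorem 4.** *Under Assumptions 1 and 2,*

$$\inf_{\lambda>0}\mathcal R_\lambda\asymp E_*+\underbrace{d^{-2rk}\Big(\frac{d^{k-1}}M+d^{-2r}\Big)}_{\text{Nyström error }E_{\rm ny}}+\underbrace{d^{-2r\ell}\Big(\frac{M_\ell^2}{n^2d^2}+d^{-2r}\Big)}_{\text{distributed error }E_{\rm dis}}+\underbrace{d^{-rq-1}\sqrt{\frac{M_q}N}}_{\text{saturation error }E_{\rm sat}}.$$

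*The same holds for DKRR with $M=\infty$ and $E_{\rm ny}=0$. When the right side is of larger order than $E_*$, the lower bound already holds for distributions with $|y|\le2$.*

The distributed error increases with $M$. It is the bias caused by an implicit ridge of order

$$\mu=\frac1n\cdot\frac{M_\ell}{d^{\ell+1}}.$$

For DKRR this ridge is $1/n$. Sharing $M\ll d^{\ell+1}$ centers reduces it by the factor $M/d^{\ell+1}$, at the price of the Nyström error.

### 3.3 A Lower Bound for Local Centers

**Definition 5.** *A local-center method returns $\frac1m\sum_j\widehat f_j$, where $\widehat f_j\in\operatorname{span}\{K_x:x\in X_j\}$ and $\widehat f_j(X_j)=H_j\boldsymbol y_j$ with $\|H_j\|\le1$. The matrices $H_j$ may depend on all inputs and on independent randomness, but not on the labels.*

Ridge regression over any label-independent subspace of the local span has $0\preceq H_j\preceq I$. The definition therefore includes DKRR, DC-NY and distributed sketching (Lian et al., 2021).

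**Theorem 6.** *Under Assumptions 1 and 2, every local-center method has worst-case risk $\gtrsim d^{-2r(\ell+1)}$. If $a-\ell<1/2$, its worst-case risk is also*

$$\gtrsim d^{-2r\ell}(d^\ell/n)^2 .$$

*Both bounds already hold for distributions with $|y|\le2$.*

### 3.4 The Number of Partitions

Since $m\asymp d^{t-a}$, a smaller $a$ means more partitions.

**Corollary 7.** *Under Assumptions 1 and 2, with optimal regularization, the rate $E_*$ is attained*

1. *by `DNyström`, for some admissible $b$, if and only if $\beta\le1+s/3$, $a>q$ and $a\ge q+3\beta/2-2$;*
2. *by DKRR if and only if $\beta\le(1+s)/2$ and $a\ge q+\beta/2$;*
3. *by a local-center method only if $a\ge q+\min\{\beta,1\}/2$.*

*For $r\le2/3$, the conditions in part 1 reduce to $a>q$.*

For example, take $r=1/2$ and $N\asymp d^3$, so that $E_*\asymp d^{-2}$. For $0<\varepsilon<1/2$ we obtain:

| Method | Risk with $m\asymp d^{2-\varepsilon}$ | Partitions compatible with $E_*$ |
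|---|---|---|
| DKRR | $\asymp d^{-1-2\varepsilon}$ | up to $d^{3/2}$ |
| DC-NY, any $M\le n$ | $\gtrsim d^{-1-2\varepsilon}$ | at most $d^{3/2}$ |
| `DNyström`, $M\asymp n$ | $\asymp d^{-2}$ | $d^{2-\varepsilon}$ for every such $\varepsilon$ |

With $m\asymp d^{2-\varepsilon}$, `DNyström` is optimal exactly when $1<b\le3/2+\varepsilon$. Too many centers therefore lose the rate, as do too few.

### 3.5 Compared with Related Work

**1) The conditions of Li et al.** If $s<2r+1$, then $E_*$ is polynomially smaller than their rate. If $s=2r+1$, their rate is minimax and (1) requires $n,M\gtrsim d^{q+1}$. For $r\le1/2$, Theorem 4 shows that $n\asymp M\asymp d^{q+\varepsilon}$ suffices for every $\varepsilon\in(0,1)$, and that neither exponent can be below $q$. In this case both conditions can be relaxed by almost a factor $d$, and by no larger power.

**2) Single-machine KRR.** For $m=1$ and $M=\infty$, Theorem 4 gives the exponents that Zhang et al. (2024) found on the sphere, including the failure of optimality for $1<s<4r-1$. For $1/2<r\le3/4$, Corollary 7 shows that `DNyström` can attain the minimax rate in this range as well.

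**3) Scope.** The limits on $m$ concern the stated algorithms. They do not cover negative ridges, rescaled averages, or estimators that use the Fourier basis directly.

## 4. Conclusion

For the Gaussian kernel on the hypercube, under Assumptions 1 and 2, shared centers allow polynomially more partitions than DKRR or local centers whenever $r\le2/3$. The reason is that they weaken the implicit ridge on every client. Integer exponents $a,b$, data-driven tuning, and the exact rate of DC-NY remain open.

## Appendix A. Proofs

Throughout, $d$ is large and $A\ll B$ means $A/B\to0$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(d^{-p})$ for every fixed $p$. We intersect polynomially many such events without comment. Conditionally on the indices and values of the centers, the other inputs are i.i.d. uniform. For DKRR there are no centers, and terms that count them are omitted.

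### A.1 Operators

Let $P$ be the orthogonal projection of $\mathcal H$ onto $\mathcal H_M$, and put $\phi_x=PK_x$, so that $\|\phi_x\|_K\le1$. On $\mathcal H_M$ define

$$C=\mathbb E\,\phi_x\otimes\phi_x,\qquad \widehat C_j=\frac1n\sum_{x\in X_j}\phi_x\otimes\phi_x .$$

Write $\|\cdot\|_j$ and $\|\cdot\|_D$ for the empirical $L^2$ norms on $D_j$ and $D$. Let $\widetilde f_j$ be the local fit to the noise-free labels, and let $\widetilde f$ be the average of these fits. Given the inputs and centers, the expected excess risk is at most

$$\|\widetilde f-f_\rho\|_\rho^2+\frac1{mN}\sum_j\mathcal V_j(\lambda),\qquad \mathcal V_j(\lambda)=\operatorname{Tr}\big(C\widehat C_j(\widehat C_j+\lambda)^{-2}\big),\tag{2}$$

with equality for unit noise variance. Each $\mathcal V_j$ is nonincreasing in $\lambda$.

Define $\mathcal B(\lambda)=\max_i\sigma_i^{2r}\min\{1,\lambda/\sigma_i\}^2$. This function is nondecreasing, and $\mathcal B(c\lambda)\le c^2\mathcal B(\lambda)$ for $c\ge1$. Since $r\le1$,

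$$\mathcal B(\lambda)\asymp\sigma_i^{2r-2}\lambda^2+\sigma_{i+1}^{2r}\qquad\text{if }\sigma_{i+1}\le\lambda\le\sigma_i .$$

Put $\nu^2=(\sigma_{k+1}+1/N)/M$, with $\nu=0$ for DKRR. For `DNyström`, $\sigma_{k+1}\ll\nu\ll\sigma_k$. The term $1/N$ contributes $O(d^{-2rk}d^k/N)\lesssim\min\{d^{-2rk},d^k/N\}\le E_*$ to $\mathcal B(\nu)$.

If $b>a$, then $\sigma_{\ell+1}\ll\mu\ll\sigma_\ell$ and $\mathcal B(\mu)\asymp E_{\rm dis}$. If $b\le a$, then $\mu\lesssim\sigma_{\ell+1}\ll\nu$ and $E_{\rm dis}\lesssim E_{\rm ny}$. In all cases,

$$\mathcal B(\nu)\lesssim E_*+E_{\rm ny},\qquad \mathcal B(\mu)\lesssim E_*+E_{\rm ny}+E_{\rm dis},\qquad \mu+\nu\gg\sigma_{\ell+1}.\tag{3}$$

The hypercontractive inequality states that $\|h\|_{L^p}^2\le\sum_S(p-1)^{|S|}h_S^2$ for $p\ge2$ (O'Donnell, 2014). Since $3^i\sigma_i\le(3\omega/d)^i$, it gives, for every fixed $A>0$,

$$\|h\|_{L^4}^2\lesssim\|h\|_\rho^2+d^{-A}\|h\|_K^2 .\tag{4}$$

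Let $K^{(i)}$, $K^{(\ge i)}$ and so on denote the parts of $K$ of the indicated degrees. The next two lemmas are versions of known tools. The first uses the decoupling approach of Mei et al. (2022), and the second is a truncation argument in the spirit of Koltchinskii and Mendelson (2015).

**Lemma 8.** *Fix $i\ge1$ and $0<\varepsilon<\delta$. Let $Y$ consist of $Q\lesssim d^{i-\delta}$ independent uniform points. Let $F$ be $K^{(i)}$ or $K^{(\ge i)}$, and let $\tau=F(x,x)$, so that $1\lesssim\tau\le1$. Then $\Delta=F(Y,Y)-\tau I$ satisfies $\|\Delta\|^2\le d^{\varepsilon-\delta}$ w.o.p.*

**Proof.** For fixed $p$, hypercontractivity gives $\|F(z,\cdot)\|_{L^p}^2\le\max_{i'\ge i}(p-1)^{i'}\sigma_{i'}\lesssim d^{-i}$.

Fix $T\subseteq[Q]$ and condition on $Y_{T^c}$. The rows of $\Delta_{T,T^c}$ are independent. W.o.p. their squared norms are at most $R=Qd^{\varepsilon/4-i}$. Their second-moment matrices are bounded by $\sigma_iF(Y_{T^c},Y_{T^c})$.

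Consider a sum of independent positive semidefinite matrices of size at most $Q$ and norm at most $R$, whose mean has norm at most $\kappa$. The matrix Chernoff bound (Tropp, 2012, Theorem 1.1) shows that its norm exceeds $z\ge e^2\kappa$ with probability at most $Qe^{-z/R}$. Apply this to the truncated rows with $z=e^2\kappa+Rd^{\varepsilon/4}$. Uniformly in $T$, w.o.p.,

$$\|\Delta_{T,T^c}\|^2\lesssim d^{\varepsilon/2-\delta}(1+\|\Delta\|).$$

The matrix $\Delta$ is four times the average of the zero-padded blocks $\Delta_{T,T^c}$ over all $T$, and each block has norm at most $Q$. Jensen's inequality gives

$$\mathbb E\|\Delta\|^{2p}\lesssim d^{p(\varepsilon/2-\delta)}\big(1+\mathbb E\|\Delta\|^{2p}\big).$$

Absorb the last term and apply Markov's inequality with arbitrarily large $p$. ∎

For $\lambda\ge0$, put $\|h\|_\lambda^2=\|h\|_\rho^2+\lambda\|h\|_K^2$. For a subspace $U$ with $\|\cdot\|_\lambda$-orthonormal basis $(e_p)$, put $\mathcal N_U(\lambda)=\sum_p\|e_p\|_\rho^2$.

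**Lemma 9.** *Suppose $\|h\|_{L^4}\le c_0\|h\|_\lambda$ on $U$. There is $c_1=c_1(c_0)$ such that, for $Q\ge c_1\mathcal N_U(\lambda)$ independent uniform points $Y$, with probability at least $1-e^{-Q/c_1}$,*

$$\frac1Q\sum_{x\in Y}h(x)^2+\lambda\|h\|_K^2\ge\frac12\|h\|_\lambda^2\qquad\text{for all }h\in U.$$

**Proof.** Let $R=2c_0^2$ and $\varphi(z)=\min\{z^2,R^2\}$. If $\|h\|_\lambda=1$, then $\mathbb E\varphi(h)\ge\|h\|_\rho^2-1/4$. Consider the supremum, over such $h$, of $\mathbb E\varphi(h)$ minus its empirical mean. By symmetrization and contraction, its expectation is at most $4R\sqrt{\mathcal N_U(\lambda)/Q}\le1/8$. By bounded differences, it exceeds $1/4$ with probability at most $e^{-Q/(32R^4)}$. ∎

We next describe the Nyström space. Let $V$ be the polynomials of degree at most $k$. Let $\Pi$ be the projection onto $V$, which is orthogonal in both norms, and put $W=\mathcal H_M\cap\ker\Pi$. By Lemmas 8 and 9, the following event $\Omega$ holds w.o.p., for some constant $c>0$:

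$$K^{(k+1)}(Z,Z)\succeq cI,\qquad K^{(>k)}(Z,Z)\preceq2I,\qquad \sum_{z\in Z}g(z)^2\ge\frac M2\|g\|_\rho^2\quad(g\in V).$$

On $\Omega$, every $h=\sum_z\alpha_zK_z$ satisfies

$$\|(I-\Pi)h\|_K^2\le2|\alpha|^2,\qquad \|(I-\Pi)h\|_\rho^2\ge c\,\sigma_{k+1}|\alpha|^2.\tag{5}$$

Write $\|g\|_*=\|L^{-1}g\|_\rho$.

**Lemma 10.** *On $\Omega$, each $g\in V$ has a unique lift $g^\circ=g+Tg\in\mathcal H_M$ of minimal $K$-norm with $\Pi g^\circ=g$. The map $T$ is linear, $g^\circ$ is $K$-orthogonal to $W$, and:*

*(a) $\|Tg\|_K^2\le4\|g\|_*^2/M=o(\|g\|_K^2)$;*

*(b) $\|Tg\|_\rho\le2\nu\|g\|_*$ and $\mathbb E[\|Tg\|_D^2\mid\text{centers}]\le8\nu^2\|g\|_*^2$;*

*(c) $|\langle g^\circ,h\rangle_K|\le2\|g\|_*\|h\|_\rho$ for all $h\in\mathcal H_M$.*

**Proof.** Let $\Psi=(\chi_S(z))_{z\in Z,|S|\le k}$. The condition $\Pi\sum_z\alpha_zK_z=g$ reads $\Psi^\top\alpha=(g_S/\sigma_{|S|})_S$. Since $\Psi^\top\Psi\succeq(M/2)I$, it has a solution with $|\alpha|^2\le2\|g\|_*^2/M$. The minimal lift is the unique lift orthogonal to $W$, so it is linear in $g$.

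Part (a) follows from (5), $\|g\|_*^2\le\|g\|_K^2/\sigma_k$ and $M\sigma_k\to\infty$. Part (b) follows from $\|Tg\|_\rho^2\le\sigma_{k+1}\|Tg\|_K^2$ and $\sum_{z\in Z}(Tg)(z)^2\le2\|Tg\|_K^2$.

For (c), note that $h-(\Pi h)^\circ\in W$. Hence

$$\langle g^\circ,h\rangle_K=\langle L^{-1}g,h\rangle_\rho+\langle Tg,T\Pi h\rangle_K .$$

By (a), the last term has absolute value at most $4\|g\|_*\|h\|_\rho/(M\sigma_k)$. ∎

For DKRR we take $g^\circ=g$ and $T=0$. Parts (a)–(c) then hold surely.

**Lemma 11.** *Let $\mathcal N_M(\lambda)=\mathcal N_{\mathcal H_M}(\lambda)=\operatorname{Tr}C(C+\lambda)^{-1}$. For each fixed $i\ge0$,*

$$\mathcal N_M(\lambda)\lesssim d^i+M_i\sigma_{i+1}/\lambda .\tag{6}$$

*There is a constant $c_2\ge1$ such that, if $\lambda\ge\max\{c_2\mu,\sigma_{\ell+1}\}$, then w.o.p.*

$$\widehat C_j+\lambda\succeq\tfrac14(C+\lambda)\qquad\text{for all }j.\tag{7}$$

*This remains true if the term of one prescribed input is deleted from $\widehat C_j$.*

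**Proof.** Bessel's inequality gives $\sum_p(e_p)_S^2\le\sigma_{|S|}/(\sigma_{|S|}+\lambda)$. So degrees at most $i$ contribute $O(d^i)$, and higher degrees contribute at most $1/\lambda$. Higher degrees also contribute at most $\sigma_{i+1}/\lambda$ per basis vector. This proves (6).

With $i=\ell$, we get $\mathcal N_M(\lambda)\lesssim d^\ell+n\mu/\lambda$. Since $M=o(N)$, Hoeffding's inequality shows that w.o.p. each block contains at most $n/4$ centers. Condition on the centers and apply Lemma 9 to $\lceil n/2\rceil$ other inputs of the block, avoiding the prescribed one. The moment condition follows from (4) with $A=\ell+1$, and the size condition holds when $c_2$ is large. ∎

### A.2 Estimates for Error Terms

#### A.2.1 Upper estimates for bias and variance

**Lemma 12.** *Let $\lambda\ge c_2\mu+\nu$ and $\sigma_{i+1}<\lambda\le\sigma_i$. Then*

$$\mathcal R_\lambda\lesssim\mathcal B(\lambda)+\frac{d^i}N+\frac{\sigma_{i+1}}{N\lambda^2}\Big(M_i\sigma_{i+1}+\frac MN\Big),$$

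*where $M/N$ is omitted for DKRR.*

**Proof.** We have $i\le\min\{k,\ell\}$. Work first on the event where $\Omega$ and (7) hold.

*Bias.* Let $g$ be the part of $f_\rho$ of degree at most $i$. Then $\|f_\rho-g\|_\rho^2+\lambda^2\|g\|_*^2\lesssim\mathcal B(\lambda)$. For $h=\widetilde f_j-g^\circ$, the normal equations give

$$\|h\|_j^2+\lambda\|h\|_K^2=\langle f_\rho-g^\circ,h\rangle_j-\lambda\langle g^\circ,h\rangle_K .$$

By (7) and Lemma 10(c), $\|h\|_\rho\le2\|f_\rho-g^\circ\|_j+8\lambda\|g\|_*$. Square, average over $j$ and use Lemma 10(b). Since $\nu\le\lambda$, the expected bias in (2) on this event is $O(\mathcal B(\lambda))$.

*Variance.* Split $C=C'+C''$ into the contributions of degrees at most $i$ and above $i$. Then $0\preceq C'\preceq C$ has rank $O(d^i)$, and $0\preceq C''\preceq\sigma_{i+1}I$. By (7),

$$\mathcal V_j(\lambda)\lesssim d^i+\frac{\sigma_{i+1}}\lambda\operatorname{Tr}\big(\widehat C_j(C+\lambda)^{-1}\big).$$

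Given the centers, the average of these traces over $j$ has mean at most $\mathcal N_M(\lambda)+M/(N\lambda)$. Now apply (6).

*The exceptional event.* This event is invariant under multiplying all inputs coordinatewise by one sign vector. It is therefore independent of each single input. Since $\|\widehat f_j\|_\rho^2\le\|\widehat f_j\|_K^2\le|\boldsymbol y_j|^2/(n\lambda)$ and $\mathbb Ey^2\le2$, its contribution is $O(1/\lambda)$ times its probability. This is negligible. ∎

#### A.2.2 Lower estimate for the Nyström error

Let $\mathcal R'_\lambda\le\mathcal R_\lambda$ be the largest risk over the *character models* $y=\sigma_{|S|}^r\chi_S(x)+\epsilon$, where $\epsilon$ is an independent random sign. These models have $|y|\le2$.

**Lemma 13.** *For every $\lambda>0$, $\mathcal R'_\lambda\gtrsim E_{\rm ny}$.*

**Proof.** Let $|S|=k$ and $h=\sum_z\alpha_zK_z$. Then $h_S^2\le\sigma_k^2M|\alpha|^2$. On $\Omega$, (5) gives

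$$\|h-\chi_S\|_\rho^2\gtrsim(1-h_S)^2+\frac{d^{k-1}}Mh_S^2\gtrsim\frac{d^{k-1}}M .$$

Moreover, the squared $L^2$ distance from $\chi_S$ to $\mathcal H_M$, averaged over $|S|=k+1$, is at least $1-M/\binom d{k+1}\to1$. Multiply these bounds by $\sigma_k^{2r}$ and $\sigma_{k+1}^{2r}$, respectively. ∎

#### A.2.3 Lower estimate for the distributed error

Fix $S$ of fixed size at most $k$. Write $\sigma=\sigma_{|S|}$, $e=\chi_S^\circ$ and $w=e-\chi_S$. Let $K^e$ be the reproducing kernel of the orthogonal complement of $e$ in $\mathcal H_M$.

**Lemma 14.** *Let $\Lambda>0$, and suppose that w.o.p. $G_j:=K^e(X_j,X_j)+n\lambda I\succeq n\Lambda I$ for all $j$. Then*

$$\mathcal R'_\lambda+\mathcal B(\nu)\gtrsim\sigma^{2r}\min\{1,\Lambda/\sigma\}^2 .$$

**Proof.** We may assume $\Lambda\le\sigma$. We may also assume $\Lambda\ge160\nu$, since otherwise the term $\mathcal B(\nu)$ suffices. By linearity, we consider the target $\chi_S$ and rescale at the end.

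Put $A=\|e\|_K^2\ge1/\sigma$, $\boldsymbol e=e(X_j)$ and $\boldsymbol w=w(X_j)$. Let $p=\boldsymbol e^\top G_j^{-1}\boldsymbol e$ and $p'=\boldsymbol w^\top G_j^{-1}\boldsymbol w$. The kernel of $\mathcal H_M$ is $K^e+e\otimes e/A$, so

$$\langle\widetilde f_j,e\rangle_K=\boldsymbol e^\top(G_j+\boldsymbol e\boldsymbol e^\top/A)^{-1}(\boldsymbol e-\boldsymbol w).$$

The Sherman–Morrison formula and the inequality $\sqrt{pp'}\le A/2+pp'/(2A)$ give

$$\frac{\langle e-\widetilde f_j,e\rangle_K}A=\frac{A+\boldsymbol e^\top G_j^{-1}\boldsymbol w}{A+p}\ge\frac A{2(A+p)}-\frac{p'}{2A}\ge\frac1{2(1+\sigma\|e\|_j^2/\Lambda)}-\frac{\sigma\|w\|_j^2}{2\Lambda}.$$

The function $e$ is the same for all clients. We can therefore average over $j$, and Jensen's inequality replaces $\|\cdot\|_j$ by $\|\cdot\|_D$.

By Lemma 10(b), with probability at least $1/2-o(1)$ we have $\|w\|_D^2\le16\nu^2/\sigma^2\le1$, and hence $\|e\|_D^2\le4$. On this event,

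$$\frac{\langle e-\widetilde f,e\rangle_K}A\ge\frac\Lambda{10\sigma}-\frac{8\nu^2}{\sigma\Lambda}\ge\frac\Lambda{20\sigma}.$$

By Lemma 10(c), the left side is at most $2\|e-\widetilde f\|_\rho$. Also $\|w\|_\rho\le2\nu/\sigma\le\Lambda/(80\sigma)$. Therefore $\|\chi_S-\widetilde f\|_\rho\ge\Lambda/(80\sigma)$, and (2) completes the proof. ∎

**Lemma 15 (Implicit ridge).** *If $b>a$ and $|S|\le\min\{k,\ell+1\}$, then w.o.p. $K^e(X_j,X_j)\succeq c\,n\mu I$ for all $j$, for some constant $c>0$.*

**Proof.** For DKRR, $K^e\succeq K^{(\ell+2)}$ and $n\mu=1$, so Lemma 8 applies.

For `DNyström`, fix a block $X$ and condition on the indices of the centers. The centers $Z'$ outside the block number at least $M-n\ge M/2$, and they are independent of $X$. For $\xi\in\mathbb R^n$, put $\psi=\sum_{x\in X}\xi_xK_x$. Then $\xi^\top K^e(X,X)\xi=\|P_e\psi\|_K^2$, where $P_e$ projects onto the complement of $e$ in $\mathcal H_M$. The estimates below hold w.o.p., simultaneously for all $\xi$.

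*Case $k=\ell$.* Let $U=V+\operatorname{span}\{K_x:x\in X\}$, which has dimension $o(M)$. By Lemma 8, (5) also holds with $X$ in place of $Z$. Thus $\|h\|_K^2\lesssim d^{k+1}\|h\|_\rho^2$ on $U$. By (4), Lemma 9 applies to $U$ and $Z'$ with $\lambda=0$, conditionally on $X$.

Let $\alpha$ be the component of the vector $\psi(Z')$ orthogonal to $\{g(Z'):g\in V\}$. Then

$$|\alpha|^2=\min_{g\in V}\sum_{z\in Z'}(\psi-g)(z)^2\ge\frac M4\|(I-\Pi)\psi\|_\rho^2\gtrsim M\sigma_{k+1}|\xi|^2 .$$

The function $h=\sum_{z\in Z'}\alpha_zK_z$ lies in $W$, so it is orthogonal to $e$. It satisfies $\|h\|_K^2\le2|\alpha|^2$ and $\langle\psi,h\rangle_K=|\alpha|^2$. Hence $\|P_e\psi\|_K^2\ge|\alpha|^2/2\gtrsim n\mu|\xi|^2$.

*Case $k>\ell$.* Here $n\mu=1$. Let $P'$ project onto $\operatorname{span}\{K_z:z\in Z'\}$. Write $P_e\psi=P\psi-\vartheta e$ with $\vartheta\in\mathbb R$, and put $g=\Pi\psi-\vartheta\chi_S\in V$. Since $P'P=P'$,

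$$\|P_e\psi\|_K\ge\|P'(\psi-\vartheta e)\|_K\ge\|P'g\|_K-\|P'(I-\Pi)\psi\|_K-|\vartheta|\,\|w\|_K .$$

We estimate the three terms in turn.

- Lemma 10(a), applied to $Z'$, gives $\|P'g\|_K\ge(1-o(1))\|g\|_K$.
- Lemma 8, applied to $Z'$ and $X$ together, gives $\|P'(I-\Pi)\psi\|_K=|K(Z',Z')^{-1/2}K^{(>k)}(Z',X)\xi|=o(|\xi|)$.
- We have $|\vartheta|\le|\psi_S|+|g_S|\le\sigma\sqrt n|\xi|+\sqrt\sigma\|g\|_K$ and $\|w\|_K\le2/(\sigma\sqrt M)$. Since $n\ll M$ and $M\sigma\to\infty$, their product is $o(|\xi|+\|g\|_K)$.

Finally, the degree-$k$ coefficients of $g$ and $\psi$ agree, except possibly at $S$. Since $a<k$, Lemma 8 yields

$$\|g\|_K^2\ge\xi^\top K^{(k)}(X,X)\xi-n\sigma_k|\xi|^2\gtrsim|\xi|^2 .$$

Thus $\|P_e\psi\|_K\gtrsim|\xi|$. ∎

#### A.2.4 Lower estimate for the sample variance

**Lemma 16.** *If $k,\ell\ge q$, $N\gtrsim d^{q+1}$ and $\lambda\gg\mu+\sigma_{q+1}$, then $\mathbb E\mathcal V_1(\lambda)\gtrsim M_q\sigma_{q+1}^2/\lambda^2$.*

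**Proof.** Let $x$ be the first input of block 1. Put $\widehat C'=\widehat C_1-\phi_x\otimes\phi_x/n$ and $R=(\widehat C'+\lambda)^{-1}$. Exchangeability and the Sherman–Morrison formula give

$$\mathbb E\mathcal V_1(\lambda)=\mathbb E\frac{F(x)}{(1+\eta(x))^2},\qquad F(x)=\|R\phi_x\|_\rho^2,\qquad \eta(x)=\frac{\langle\phi_x,R\phi_x\rangle_K}n .$$

Condition on the index of $x$ not being selected as a center, which has probability $1-o(1)$. Then $x$ is independent of $P$ and $R$. By Lemma 11, w.o.p. $\mathbb E_x\eta\le4\mathcal N_M(\lambda)/n=o(1)$. Also $\mathbb E_xF=\operatorname{Tr}(CRCR)$.

On $\Omega$, we choose a subspace $U\subseteq\mathcal H_M$ with three properties: $\dim U\asymp M_q$; $\|h\|_\rho^2\gtrsim\sigma_{q+1}\|h\|_K^2$ on $U$; and the compression of $\widehat C'$ to $U$ has expected trace $O(M_q\sigma_{q+1})$.

- If $k>q$, take the lifts of the homogeneous polynomials of degree $q+1$. The properties follow from Lemma 10(a) and $\operatorname{Tr}\widehat C'\le1$.
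- If $k=q$, take $U=W$ and use (5). In expectation, non-centers contribute at most $M\sigma_{q+1}$ to the trace, and centers contribute $O(M/N)=O(M\sigma_{q+1})$.

Since $\lambda\gg\sigma_{q+1}$, the trace is at most $\lambda\dim U/2$ with probability $1-o(1)$. Then $\langle h,\widehat C'h\rangle_K\le\lambda\|h\|_K^2$ on a subspace of $U$ of at least half its dimension. By the min–max principle, $R^{1/2}CR^{1/2}$ has $\gtrsim M_q$ eigenvalues that are $\gtrsim\sigma_{q+1}/\lambda$. Hence $\mathbb E_xF\gtrsim M_q\sigma_{q+1}^2/\lambda^2$.

For a $K$-orthonormal basis $(e_p)$ of $\mathcal H_M$, put $h_p=RC^{1/2}e_p$. Then $F=\sum_ph_p^2$ and $\sum_p\|h_p\|_K^2\le\lambda^{-2}$. By (4),

$$\|F\|_{L^2}\le\sum_p\|h_p\|_{L^4}^2\lesssim\mathbb E_xF+d^{-2q-2}\lambda^{-2}\lesssim\mathbb E_xF .$$

By the Paley–Zygmund inequality, $F(x)\ge\mathbb E_xF/2$ with probability bounded away from zero. Since $\eta(x)\le1$ with probability $1-o(1)$, the claim follows. ∎

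### A.3 Proofs of Main Results

**Proof of Proposition 3.** Estimate the coefficients of degree at most $q$ by the sample means of $y\chi_S(x)$. This gives risk $O(d^q/N+\sigma_{q+1}^{2r})$.

Conversely, take standard Gaussian noise and targets $\delta\sum_{|S|=i}\pm\chi_S$, where $4\delta^2=\min\{1/N,\sigma_i^{2r}/\binom di\}$. Changing one sign gives Kullback–Leibler divergence $2N\delta^2\le1/2$. Assouad's lemma yields a lower bound of order $\min\{d^i/N,d^{-2ri}\}$. Use $i=q$ and $i=q+1$. ∎

**Proof of Theorem 4.** Both $E_*$ and $E_{\rm sat}$ are $o(d^{-2rq})$, and

$$E_{\rm sat}^2\asymp\sigma_q^{2r-2}\,M_q\sigma_{q+1}^2/N.\tag{8}$$

*Upper bound.* Since $E_*\ge d^{-2rq-2}$, we can choose $\lambda_*\in[2\sigma_{q+1},\sigma_q/2]$ with

$$\lambda_*^2\asymp\sigma_q^{2-2r}(E_*+E_{\rm sat}).$$

Take $\lambda=c_2\mu+\nu+\lambda_*$ in Lemma 12. Then $i\le q$, so $d^i/N\le E_*$. By (3), $\mathcal B(\lambda)$ is bounded by the claimed rate. The parenthesis in the last term of Lemma 12 is always $O(1)$. We bound that term in three cases.

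- If $i<q$, it is $O(d^{i+1}/N)=O(E_*)$.
- If $i=q$ and $N<d^{q+1}$, then $E_*\ge1/d$ and $\lambda^2\gtrsim\sigma_q^2/d$. The term is $O(d^q/N)$.
- If $i=q$ and $N\ge d^{q+1}$, the parenthesis is $O(M_q\sigma_{q+1})$. By (8), the term is $O(E_{\rm sat})$.

*Lower bound.* We show that, uniformly in $\lambda>0$,

$$\mathcal R'_\lambda+E_*\gtrsim E_{\rm ny}+E_{\rm dis}+E_{\rm sat}.\tag{9}$$

Together with Proposition 3, this proves the lower bound. It also proves the assertion about bounded outputs.

Lemma 13 handles $E_{\rm ny}$. With (3), it also gives $\mathcal B(\nu)\lesssim\mathcal R'_\lambda+E_*$.

If $b\le a$, then $E_{\rm dis}\lesssim E_{\rm ny}$. If $b>a$, apply Lemmas 14 and 15 with $\Lambda=c\mu$. The choice $|S|=\ell$ gives the first term of $E_{\rm dis}$. The second term is part of $E_{\rm ny}$ when $k=\ell$, and follows from the choice $|S|=\ell+1$ when $k>\ell$.

It remains to treat $E_{\rm sat}$. All four error terms are powers of $d$ up to constants, so we may assume $E_{\rm sat}\gg E_*+E_{\rm ny}+E_{\rm dis}$. This forces $k,\ell\ge q$. It also forces $N\gg d^{q+1}$, because $d^q/N\ll E_{\rm sat}\le(d^{q-1}/N)^{1/2}$.

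Put $\lambda_0^2=\sigma_q^{2-2r}E_{\rm sat}$. Then $\sigma_{q+1}\ll\lambda_0\ll\sigma_q$ and $\mathcal B(\lambda_0)\asymp E_{\rm sat}\gg\mathcal B(\mu)$, so $\lambda_0\gg\mu$.

If $\lambda\ge\lambda_0$, Lemma 14 with $|S|=q$ and $\Lambda=\lambda_0$ gives (9). If $\lambda<\lambda_0$, then (2), monotonicity, Lemma 16 and (8) give

$$\mathcal R'_\lambda\ge\frac{\mathbb E\mathcal V_1(\lambda_0)}N\gtrsim\frac{M_q\sigma_{q+1}^2}{N\lambda_0^2}\asymp E_{\rm sat}.\qquad∎$$

**Proof of Theorem 6.** Fix a block $X$ and write $\mathbf K=K(X,X)=\mathbf A+\tau I+\Delta$. Here $\mathbf A=K^{(\le\ell)}(X,X)$ and $\tau=K^{(>\ell)}(x,x)\asymp1$. Let $Q\asymp d^\ell$ be the number of sets $S$ with $|S|\le\ell$. For any small fixed $\varepsilon>0$, Lemmas 8 and 9 show that w.o.p., in every block:

- $\|\Delta\|^2\le d^{\varepsilon+a-\ell-1}=o(1)$, and hence $\|\mathbf K^{-1}\|=O(1)$;
- $\mathbf A$ has rank $Q$, and its nonzero eigenvalues are at least $n\sigma_\ell/2$.

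Condition on such inputs and on the matrices $H_j$. The local fit to the labels $\chi_S(X)$ has $\chi_S$-coefficient

$$c_S=\sigma_{|S|}\,\chi_S(X)^\top\mathbf K^{-1}H_j\,\chi_S(X).$$

Let $\bar c_S$ be its average over the blocks. In the character model for $S$, the conditional risk is at least $\sigma_{|S|}^{2r}(1-\bar c_S)^2$. For $|S|=\ell+1$ we have $|c_S|\lesssim n\sigma_{\ell+1}=o(1)$, which proves the first bound.

Now let $a-\ell<1/2$, and choose $\varepsilon$ so that $\|\Delta\|^2=o(Q/n)$. With $\mathbf K_0=\mathbf A+\tau I$, we have $\mathbf K^{-1}=(I-\mathbf K^{-1}\Delta)\mathbf K_0^{-1}$. For a unit vector $\xi$ in the range of $\mathbf A$, this gives $|\mathbf K^{-1}\xi|\lesssim Q/n$. Hence

$$|(I-\mathbf K^{-1}\Delta)\xi|^2\le1+2|\mathbf K^{-1}\xi|\,\|\Delta\|+O(\|\Delta\|^2)=1+o(Q/n).$$

The matrix $\mathbf K_0^{-1}\mathbf A$ is positive semidefinite and has the same range as $\mathbf A$. Writing $\|\cdot\|_1$ for the nuclear norm, we obtain

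$$\sum_{|S|\le\ell}c_S=\operatorname{Tr}(H_j\mathbf A\mathbf K^{-1})\le\|\mathbf K^{-1}\mathbf A\|_1\le\big(1+o(Q/n)\big)\operatorname{Tr}(\mathbf K_0^{-1}\mathbf A)\le Q\,\frac{1+o(Q/n)}{1+\tau Q/n}.$$

The last step uses the concavity of $z/(z+\tau)$ and $\operatorname{Tr}\mathbf A\le n$.

The mean of $1-\bar c_S$ over $|S|\le\ell$ is therefore $\gtrsim Q/n$. By Jensen's inequality, the mean risk over these character models is $\gtrsim\sigma_\ell^{2r}(Q/n)^2$. ∎

**Proof of Corollary 7.** If $a<q$ or $b<q$, Theorem 4 gives risk $\gtrsim d^{-2rq}\gg E_*$. Otherwise put $v=a-q>0$ and $u=\min\{b-q,1\}>0$. Substitution in Theorem 4 gives the rate $d^{-2rq-\zeta}$, where

$$\zeta=\min\Big\{\beta,\ 1+u,\ 2+2v-2u,\ 1+\frac{s-u}2\Big\}.$$

For DKRR, $u=1$, which proves part 2.

The minimum of the last three entries is largest at $u=\min\{s,1+2v\}/3$, where it equals $1+u$. This value of $u$ is admissible: take $b=q+u$ if $u<1$, and $b=q+3/2$ if $u=1$. The best exponent is thus

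$$\zeta=\min\Big\{\beta,\ 1+\frac s3,\ \frac{4+2v}3\Big\},$$

which proves part 1. If $r\le2/3$, then $\beta\le\min\{s,4/3\}\le1+s/3$ and $3\beta/2-2\le0$, so only the condition $a>q$ remains.

For part 3, Theorem 6 gives risk $\gtrsim d^{-2rq}$ if $a<q$. It gives risk $\gtrsim d^{-2rq-2v}$ if $0<v<\min\{\beta,1\}/2$. Both bounds are $\gg E_*$. ∎
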